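# Asymptotically minimax estimation of an image with smooth edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An image is observed in white Gaussian noise. It has Sobolev smoothness between finitely many unknown edges, and the edges are graphs of Sobolev functions. The minimax $\mathbf L_2$-risk is determined up to a factor $1+o(1)$, in every dimension. It is the sum of Pinsker's bound and an edge term, and it is attained adaptively. The constant in the edge term is characterised by two dual variational formulas and is evaluated in the limit of high smoothness. For black and white images with analytic edges the exact asymptotic risk is found in closed form.

*Key words:* Boundary fragments; Edge estimation; Kolmogorov widths; Optimal constant; Pitman estimator

## 1 Introduction

Pinsker (1980) found the exact asymptotic minimax risk over Sobolev ellipsoids. Exact constants have since been obtained for other classes of smooth functions, for instance for analytic functions by Golubev, Levit and Tsybakov (1996). Oudshoorn (1998) proved that on an interval Pinsker's constant is unchanged by finitely many unknown jumps. One of her motivations was the restoration of images.

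In an image the jumps fill curves or surfaces, and locating them is a nonparametric problem in itself. The optimal rates go back to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Many later methods attain these rates, often up to logarithms. Examples are wedgelets (Donoho (1999)), curvelets (Candès and Donoho (2004)), bandlets (Dossal, Le Pennec and Mallat (2008)) and neural networks (Kim and Ohn (2026)). We know of no exact constant for the $\mathbf L_2$-risk over a nonparametric class of smooth edges. Pinsker's method does not apply, since the images do not form a convex set, linear estimators have the wrong rate, and the model is not locally asymptotically normal in the edge.

In this paper we determine the exact asymptotic risk. For Sobolev edges it is Pinsker's bound plus an edge term. The edge term is explicit apart from one constant, which depends only on the dimension and on the order of smoothness. We characterise this constant as a supremum over priors and as an infimum over estimators, and we compute its limit for high smoothness. For a fixed order of smoothness we have no closed form, as is also the case for the Besov constants of Donoho and Johnstone (1998). For analytic edges we do have one. In the plane, such an edge costs asymptotically four times as much as the same analytic function observed directly.

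The proofs use two tools. The first is an identity: if the edge ranges over any $k$-dimensional linear space, then the minimax risk at noise level $\varepsilon$ is exactly $2k\varepsilon^2$. We obtain it by combining scale invariance with the relation between information and quadratic risk of Guo, Shamai and Verdú (2005). Related dimension counts appear in Amari (1993), for the logarithmic loss of noiseless classifiers, and in Wu and Verdú (2011). The efficiency of Bayes estimators for a single jump-point goes back to Ibragimov and Hasminskii (1981).

The second tool makes an arbitrary estimator stable under small misspecification without changing its leading constant. It is built from the splitting of Gaussian observations (Nemirovski (2000)) and exponential weighting (Catoni (2004), Dalalyan and Tsybakov (2008)). The resulting estimators are not meant to be computationally efficient.

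## 2 The model and main results

Let $d\ge1$, $I=[0,1]^d$ and $\Omega=I\times[0,1]$. We observe
$$dX(x,y)=f(x,y)\,dx\,dy+\varepsilon\,d\mathcal W(x,y) \tag{2.1}$$
on $\Omega$ or on the strip $I\times\mathbf R$. Here $\mathcal W$ is standard white noise and $\varepsilon$ is known. We write $X(\varphi)=\int\varphi\,dX$, and $\|\cdot\|$, $\|\cdot\|_1$ for the $\mathbf L_2$- and $\mathbf L_1$-norms. Put
$$R_\varepsilon(\widehat f,f)=\mathbf E_f\|\widehat f-f\|^2,\qquad r_\varepsilon(\Phi)=\inf_{\widehat f}\sup_{f\in\Phi}R_\varepsilon(\widehat f,f).$$

The seminorm of the Sobolev space $H^m$ over a set $A$ is given by
$$|u|_{m,A}^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_A(\partial^\alpha u)^2,$$
and $A$ is omitted when it is the whole domain. On a cube, $C_c^\infty$ denotes the smooth functions supported in the interior, and $H_0^m$ is their closure in $H^m$.

Fix positive integers $m,s,S$ with $s>d/2$, and positive constants $B,P,Q,K,\kappa$ with $K\ge Q$ and $\kappa<1/(S+1)$. The class $\Phi$ consists of the functions on $\Omega$ that are equal to $f_j$ on the layer $\Omega_j=\{g_j(x)\le y<g_{j+1}(x)\}$, $j=0,\dots,S$, where $g_0=0$, $g_{S+1}=1$ and

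**A1** $f_j\in H^m(\Omega)$, $\;0\le f_j\le B$ and $|f_j|_m^2\le K$, for $j=0,\dots,S$;

**A2** $g_j\in H^s(I)$ and $|g_j|_s^2\le P$ for $j=1,\dots,S$, and $g_{j+1}-g_j\ge\kappa$ for $j=0,\dots,S$;

**A3** $\sum_{j=0}^S|f_j|_{m,\Omega_j}^2\le Q$.

Let $v_n$ be $(2\pi)^{-n}$ times the volume of the unit ball of $\mathbf R^n$. Pinsker's constant in dimension $n$ is
$$\gamma_n(m,Q)=\Big(\frac{Q(2m+n)}{n}\Big)^{\frac{n}{2m+n}}\Big(\frac{m\,v_n}{m+n}\Big)^{\frac{2m}{2m+n}}.$$
The rates of the smooth part and of the edges are
$$p_\varepsilon=\varepsilon^{\frac{4m}{2m+d+1}},\qquad w_\varepsilon=\varepsilon^{\frac{2s}{s+d}}.$$

To define the edge constant, consider black and white images on the strip. For $g\in\mathbf L_1(I)$ put $e_g(x,y)=\mathbf I\{y<g(x)\}-\mathbf I\{y<0\}$. The second indicator is known and serves only to make $e_g$ square-integrable. We have
$$\|e_g-e_h\|^2=\|g-h\|_1. \tag{2.2}$$
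For a class $\mathcal G$ of edges write $\rho_\varepsilon(\mathcal G)=r_\varepsilon(\{e_g:g\in\mathcal G\})$. Let $\mathcal G_0=\{g\in H_0^s(I):|g|_s\le1\}$ and
$$\chi=\chi(s,d)=\sup_{\varepsilon>0}\frac{\rho_\varepsilon(\mathcal G_0)}{w_\varepsilon}. \tag{2.3}$$

**Theorem 2.1** *The constant $\chi$ is positive and finite, and as $\varepsilon\to0$*
$$r_\varepsilon(\Phi)=(1+o(1))\Big\{\gamma_{d+1}(m,Q)\,\varepsilon^{\frac{4m}{2m+d+1}}+S\,\chi(s,d)\,\big(B^2\sqrt P\big)^{\frac{d}{s+d}}\,\varepsilon^{\frac{2s}{s+d}}\Big\}. \tag{2.4}$$
*There is an estimator, depending only on $\varepsilon$ and $d$, whose maximal risk satisfies (2.4) for every such class $\Phi$.*

Thus Pinsker's constant survives the edges if and only if $s(d+1)>2md$. In the plane this means $s>m$. For the Sobolev version of the cartoon model, $d=1$ and $s=m=2$, both terms contribute:
$$\lim_{\varepsilon\to0}\varepsilon^{-4/3}r_\varepsilon(\Phi)=(3Q)^{1/3}(8\pi)^{-2/3}+S\,\chi(2,1)\,B^{2/3}P^{1/6}.$$

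By (2.3), any prior on $\mathcal G_0$ at a single noise level gives a lower bound for $\chi$. The next theorem shows that any estimator at a single noise level gives an upper bound, and that these bounds meet.

**Theorem 2.2** *Let $\beta=d/(2s+2d)$.*

*(i) We have*
$$\chi(s,d)=\inf_{\varepsilon>0}\ \inf_{\widehat f}\ \sup_{g\in H^s(I)}\frac{R_\varepsilon(\widehat f,e_g)}{w_\varepsilon\,(1-\beta+\beta|g|_s^2)}.$$

*(ii) For fixed $d$ and $s\to\infty$, $\;\chi(s,d)=2v_d\,(1+O(s^{-1}\ln s))$. In particular $\chi(s,1)\to2/\pi$.*

For smoother edges the answer is explicit. The Kolmogorov width of $\mathcal G$ in $\mathbf L_1$ is
$$d_k(\mathcal G)=\inf_{\dim V=k}\ \sup_{g\in\mathcal G}\ \inf_{h\in V}\|g-h\|_1.$$

**Theorem 2.3** *(i) Let $\mathcal G\subset\mathbf L_1(I)$ be compact, convex and symmetric. Suppose that $\ln(1/d_k(\mathcal G))\sim(k/c)^{1/\nu}$ as $k\to\infty$, for some $c,\nu>0$. Then*
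$$\rho_\varepsilon(\mathcal G)=(1+o(1))\,2c\,\varepsilon^2(\ln\varepsilon^{-2})^\nu .$$

*(ii) Let $\sigma,r,P>0$, and let $\mathcal G$ consist of the real periodic functions whose Fourier coefficients satisfy $\sum_{\xi\in2\pi\mathbf Z^d}e^{2\sigma|\xi|^r}|c_\xi(g)|^2\le P$. Then*
$$\rho_\varepsilon(\mathcal G)=(1+o(1))\,2v_d\,\varepsilon^2(\sigma^{-1}\ln\varepsilon^{-2})^{d/r}.$$

For $d=r=1$ the edges in (ii) are analytic in a strip of half-width $\sigma$, and the risk is asymptotic to $4(\pi\sigma)^{-1}\varepsilon^2\ln(1/\varepsilon)$. Direct observation of $g$ gives $(\pi\sigma)^{-1}\varepsilon^2\ln(1/\varepsilon)$.

Sections 2.1 and 2.2 present the two tools. Section 2.3 describes the part of the image that can be treated as known, and Section 2.4 derives the upper bound in Theorem 2.1. The remaining proofs are in Section 3.

### 2.1 Optimal estimation in linear families of edges

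We use three standard facts about the white noise model on a Hilbert space.

**F1** If a map from $\Psi$ onto $\Psi'$ multiplies all squared distances by $c$, then $r_\varepsilon(\Psi')=c\,r_{\varepsilon/\sqrt c}(\Psi)$, and likewise for Bayes risks. Indeed, the map extends to a similarity of the closed affine hulls, and the projection of the data on the hull is sufficient. In particular, by (2.2),
$$\rho_\varepsilon(h+c\,\mathcal G)=c\,\rho_{\varepsilon/\sqrt c}(\mathcal G). \tag{2.5}$$

**F2** For classes in mutually orthogonal subspaces, the minimax risk of their sum is at most the sum of their minimax risks. The Bayes risks of independent priors on such classes add up.

**F3** For a compact class, the minimax risk is the supremum of the Bayes risks of finitely supported priors. This is the minimax theorem (Le Cam (1986), Ch. 2). By continuity, the atoms may be taken from any dense subset.

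Let $V\subset\mathbf L_1(I)$ be a linear space of dimension $k\ge1$, with Lebesgue measure $dg$. The Pitman estimator of the image is
$$\widehat f_V=\frac{\int_V e_g\,L(g)\,dg}{\int_V L(g)\,dg},\qquad L(g)=\exp\Big\{\frac{X(e_g)-\|g\|_1/2}{\varepsilon^2}\Big\}.$$

**Theorem 2.4** *For every $\varepsilon>0$ and every $g\in V$,*
$$R_\varepsilon(\widehat f_V,e_g)=2k\varepsilon^2. \tag{2.6}$$
*For every $b>0$,*
$$\rho_\varepsilon(\{g\in V:\|g\|_1\le b\})\ge2k\varepsilon^2\big(1-4(k\varepsilon^2/b)^{1/4}\big). \tag{2.7}$$
*In particular $\rho_\varepsilon(V)=2k\varepsilon^2$.*

Neither statement involves the geometry of $V$, so we may let $V$ grow as $\varepsilon\to0$.

### 2.2 Estimation near a union of classes

Let $(\widehat f_i)$ be a finite or countable family of estimators, with positive weights $q_i$ that sum to one. Let $0<\delta\le1/2$ and $\varepsilon'=\varepsilon\sqrt{1+2\delta}$. With an auxiliary white noise $\mathcal W'$ put
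$$X_1=X+\varepsilon\delta^{1/2}\mathcal W',\qquad X_2=X-\varepsilon\delta^{-1/2}\mathcal W'. \tag{2.8}$$
These are independent observations of $f$, with noise variances $(1+\delta)\varepsilon^2$ and $\varepsilon_2^2=(1+\delta^{-1})\varepsilon^2$.

Let $\pi$ be the law of $\omega=(i,z)$, where $i$ has distribution $(q_i)$ and $z$ is an independent white noise. Each $\omega$ gives a candidate $\varphi_\omega=\widehat f_i(X_1+\varepsilon\delta^{1/2}z)$. We define $\widetilde f$ as the mean of $\varphi_\omega$ under the probability measure proportional to
$$\exp\Big\{\frac{\delta}{2\varepsilon_2^2}\big(2X_2(\varphi_\omega)-\|\varphi_\omega\|^2\big)\Big\}\,\pi(d\omega). \tag{2.9}$$
The purpose of $z$ is that a shift of $z$ can cancel a misspecification of the signal. The randomisation by $\mathcal W'$ can be averaged out without increasing the risk.

**Lemma 2.5** *For all $f,f'\in\mathbf L_2$ and all $i$,*
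$$R_\varepsilon(\widetilde f,f)\le\frac{1+\delta}{1-\delta}\Big\{R_{\varepsilon'}(\widehat f_i,f')+\frac{2\|f-f'\|^2}{\delta^3}+\frac{2\varepsilon^2}{\delta^2}\ln\frac1{q_i}\Big\}.$$

The Bernstein width $b_k(\mathcal G)$ is the supremum of those $b$ for which $\mathcal G$ contains the $\mathbf L_1$-ball of radius $b$ of some $k$-dimensional space.

**Corollary 2.6** *For every class of edges $\mathcal G$ and every $k\ge1$,*
$$1-4\Big(\frac{k\varepsilon^2}{b_k(\mathcal G)}\Big)^{1/4}\le\frac{\rho_\varepsilon(\mathcal G)}{2k\varepsilon^2}\le1+13\Big(\frac{d_k(\mathcal G)}{k\varepsilon^2}\Big)^{1/4},$$
*where the upper bound requires $d_k(\mathcal G)<k\varepsilon^2/16$.*

The lower bound is (2.7). For the upper bound take any $\delta\le1/2$ with $d_k(\mathcal G)<\delta^4k\varepsilon^2$, and a $k$-dimensional space $V$ that approximates $\mathcal G$ to within $\delta^4k\varepsilon^2$. Lemma 2.5, applied to the single estimator $\widehat f_V$, bounds the ratio by $(1+\delta)(1+3\delta)/(1-\delta)\le1+13\delta$.

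In Section 3 we deduce Theorem 2.3 from this corollary. We also show there that
$$0<\chi<\infty,\qquad\lim_{\varepsilon\to0}\rho_\varepsilon(\mathcal G_0)/w_\varepsilon=\chi. \tag{2.10}$$

### 2.3 Coarse description of the image

Let $A\subset\mathbf R^n$ be a finite union of non-overlapping cubes. Let $\mathcal E(A,m,Q)$ consist of the functions that are in $H^m$ on each cube and whose squared seminorms over the cubes sum to at most $Q$. In the Neumann eigenbases of the cubes this set is an ellipsoid. By Weyl's law the number of eigenvalues below $\lambda$ is asymptotic to $v_n\operatorname{vol}(A)\lambda^{n/(2m)}$, and the same holds under Dirichlet conditions (Birman and Solomyak (1980)). Pinsker's theorem and the usual volume bound for coverings of an ellipsoid then give the following known results.

**Theorem 2.7** *(cf. Pinsker (1980), Birman and Solomyak (1980))*

*(i) As $\varepsilon\to0$,*
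$$r_\varepsilon(\mathcal E(A,m,Q))\sim\operatorname{vol}(A)^{\frac{2m}{2m+n}}\gamma_n(m,Q)\,\varepsilon^{\frac{4m}{2m+n}}.$$
*If $A$ is a single cube, the same holds for $\mathcal E(A,m,Q)\cap H_0^m$.*

*(ii) Every $\mathbf L_2$-bounded subset of $\mathcal E(A,m,Q)$ is covered, for all sufficiently small $\Delta$, by at most $\exp\{C\operatorname{vol}(A)(Q/\Delta^2)^{n/(2m)}\}$ $\mathbf L_2$-balls of radius $\Delta$. The constant $C$ depends only on $m$ and $n$.*

The next lemma subtracts a coarse version from each edge without enlarging the Sobolev radius. It also deals with a contrast that varies along the edge.

**Lemma 2.8** *Let $\mathcal G$ be a closed, convex and bounded subset of $H^s(I)$ on which $|g|_s^2\le P$. Fix $M\ge1$. For small $\varepsilon$ there is a map $g\mapsto\bar g$ from $\mathcal G$ to a finite set $\mathcal N\subset\mathcal G$ with the following properties.*

*(i) $\|g-\bar g\|\le Mw_\varepsilon$ and $\varepsilon^2\ln\#\mathcal N\le CM^{-d/s}w_\varepsilon$, where $C$ depends only on $s,d,P$.*

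*(ii) For each fixed $a\in C_c^\infty(I)$ with $|a|\le B$, uniformly in $h\in\mathcal N$,*
$$r_{\varepsilon'}\big(\{a(x)(e_g-e_h):\bar g=h\}\big)\le(1+2\delta+o(1))\,\chi\,(B^2\sqrt P)^{\frac d{s+d}}\,w_\varepsilon.$$

Finitely many such functions $a$ suffice to describe all contrasts.

**Lemma 2.9** *Let $\mathcal U$ be a bounded subset of $H^1(\Omega)$ whose elements satisfy $|u|\le B$. Let $\mathcal G$ be an equicontinuous family of functions from $I$ to $[0,1]$. For every $\mu>0$ there are $\tau_0>0$ and a finite set $\mathcal A\subset\{a\in C_c^\infty(I):|a|\le B\}$ such that, for all $u\in\mathcal U$ and $g\in\mathcal G$, some $a\in\mathcal A$ satisfies*
$$\int_I\ \sup_{y\in[0,1],\,|y-g(x)|\le\tau_0}|u(x,y)-a(x)|^4\,dx\le\mu^2.$$

### 2.4 The proposed estimator and the proof of the upper bound

We attach a label to each $f\in\Phi$. Given the label, the problem splits, up to a small error, into one Pinsker problem and $S$ edge problems. There are so few labels that Lemma 2.5 lets us treat the label as known.

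Fix $\delta\in(0,1/2]$, $M\ge1$, $\mu>0$, and $\tau>0$ with $1/\tau$ an integer. In this section $C$ depends only on $d$ and the parameters of $\Phi$. Put
$$\mathcal G=\{g\in H^s(I):0\le g\le1,\ |g|_s^2\le P\}.$$
Since $s>d/2$, this set is compact in the uniform norm. Hence it is equicontinuous, and Lemma 2.8(i) implies that $\sup|g-\bar g|\to0$ uniformly over $\mathcal G$.

On $\Omega$ we have
$$f=f_S+\sum_{j=1}^S u_j\,e_{g_j},\qquad u_j=f_{j-1}-f_j.$$
By A1 the $u_j$ are bounded in $H^1(\Omega)$, and $|u_j|\le B$. The label of $f$ has four parts.

- The coarse edges $\bar g_1,\dots,\bar g_S$ of Lemma 2.8.
- The functions $a_1,\dots,a_S$ that Lemma 2.9 assigns to the pairs $(u_j,g_j)$.
- The edge zone $T$. We divide $\Omega$ into closed cubes of side $\tau$, and $T$ is the union of those that contain a point with $|y-g_j(x)|\le\tau$ for some $1\le j\le S$. By equicontinuity $\operatorname{vol}(T)\le\zeta(\tau)$, where $\zeta$ does not depend on $f$ and $\zeta(\tau)\to0$ as $\tau\to0$.
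- Functions $\bar f_0,\dots,\bar f_S$ with $\int_T(f_j-\bar f_j)^2\le\mu p_\varepsilon$. They are centres of the covering that Theorem 2.7(ii) provides for the elements of $\mathcal E(T,m,K)$ with values in $[0,B]$.

The number of choices for $T$ and the $a_j$ does not depend on $\varepsilon$. Since $\varepsilon^2p_\varepsilon^{-(d+1)/(2m)}=p_\varepsilon$, the number $N$ of labels satisfies
$$\varepsilon^2\ln N\le CM^{-d/s}w_\varepsilon+C\zeta(\tau)\mu^{-\frac{d+1}{2m}}p_\varepsilon+O(\varepsilon^2). \tag{2.11}$$

Define $f'=f$ outside $T$, and on $T$ put
$$f'=\bar f_S+\sum_{j=1}^S(\bar f_{j-1}-\bar f_j)\,e_{\bar g_j}+\sum_{j=1}^S a_j\,(e_{g_j}-e_{\bar g_j}). \tag{2.12}$$
Let $\varepsilon$ be so small that $\sup|g-\bar g|<\min(\tau,\tau_0,\kappa/6)$ on $\mathcal G$. Lemma 2.9 and the Cauchy–Schwarz inequality give
$$\|(u_j-a_j)(e_{g_j}-e_{\bar g_j})\|^2\le\mu\|g_j-\bar g_j\|\le\mu Mw_\varepsilon.$$
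The other terms of $f-f'$ are controlled by the errors $f_j-\bar f_j$ on $T$. Therefore
$$\|f-f'\|^2\le C\mu\,(p_\varepsilon+Mw_\varepsilon). \tag{2.13}$$

Let $\Phi_i$ be the set of all $f'$ that come from functions with label $i$. The first two terms of (2.12) are determined by the label. What remains of $f'$ is its restriction to $\Omega\setminus T$ and the $S$ functions $a_j(e_{g_j}-e_{\bar g_j})$. They are supported in the sets
$$\Omega\setminus T,\qquad T\cap\{|y-\bar g_j(x)|<\kappa/3\},\quad j=1,\dots,S,$$
which are disjoint and depend only on the label. Each cube outside $T$ lies in a single layer. By A3 the restriction to $\Omega\setminus T$ therefore belongs to $\mathcal E(\Omega\setminus T,m,Q)$.

Denote the expression in braces in (2.4) by $r_\varepsilon^*$. By F2, Theorem 2.7(i) and Lemma 2.8(ii),
$$\max_i r_{\varepsilon'}(\Phi_i)\le(1+2\delta+o(1))\,r_\varepsilon^*. \tag{2.14}$$

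Let $\widehat f_i$ be minimax for $\Phi_i$ at level $\varepsilon'$, up to an error $\varepsilon^2$. The proposed estimator is (2.9) with $q_i=1/N$. Lemma 2.5 together with (2.11), (2.13) and (2.14) yields
$$\limsup_{\varepsilon\to0}\frac{r_\varepsilon(\Phi)}{r_\varepsilon^*}\le\frac{1+\delta}{1-\delta}\Big\{1+2\delta+\frac{C\mu M}{\delta^3}+\frac C{\delta^2}\Big(M^{-d/s}+\zeta(\tau)\mu^{-\frac{d+1}{2m}}\Big)\Big\}.$$
Let $\tau\to0$, $\mu\to0$, $M\to\infty$ and $\delta\to0$, in this order. The right-hand side tends to one. Formula (2.4) follows from this and from the bound
$$r_\varepsilon(\Phi)\ge(1+o(1))\,r_\varepsilon^*, \tag{2.15}$$
which is proved in Section 3.

For the last statement of Theorem 2.1, enumerate the classes $\Phi$ with rational parameters. Apply Lemma 2.5 to estimators that are minimax for them at level $\varepsilon'$ up to $\varepsilon^2$, with $q_i=2^{-i}$, $f'=f$ and $\delta=1/\ln(1/\varepsilon)$. On each fixed class the additional term is $O(\varepsilon^2\ln^2(1/\varepsilon))=o(r_\varepsilon^*)$. Every class is contained in rational classes with arbitrarily close parameters, and the constants in (2.4) are continuous in these parameters. So this one estimator attains (2.4) on every class.

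## 3 Proofs

### Proof of (2.6)

Put $t=\varepsilon^{-2}$ and let $g$ be the true edge. For $u\in V$,
$$L(g+u)/L(g)=e^{H_t(u)},\qquad H_t(u)=\sqrt t\,Z(u)-t\|u\|_1/2,$$
where $Z(u)=\mathcal W(e_{g+u}-e_g)$. By (2.2), $Z$ is a centred Gaussian field with covariance
$$\Gamma(u,u')=\int(e_{g+u}-e_g)(e_{g+u'}-e_g)=\tfrac12\big(\|u\|_1+\|u'\|_1-\|u-u'\|_1\big).$$
Its law does not depend on $g$. It has a continuous version, by Kolmogorov's criterion.

For a weight function $\nu\ge0$ on $V$, let $\langle\cdot\rangle_\nu$ denote the average over independent points $u,u'$ with density proportional to $\nu e^{H_t}$. Put
$$\psi_\nu(t)=\mathbf E\ln\int_V\nu(u)e^{H_t(u)}du.$$
We omit the subscript when $\nu=1$. The risk of $\widehat f_V$ is then $R(t)=\mathbf E\langle\Gamma(u,u')\rangle$, for every $g$.

Let $\nu$ be a positive multiple of the indicator of a ball. Gaussian integration by parts (cf. Panchenko (2013), Sect. 1.2) gives
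$$\mathbf E\langle Z(u)\rangle_\nu=\sqrt t\,\mathbf E\langle\Gamma(u,u)-\Gamma(u,u')\rangle_\nu.$$
Since $\Gamma(u,u)=\|u\|_1$, it follows that
$$\psi_\nu'(t)=-\tfrac12\mathbf E\langle\Gamma(u,u')\rangle_\nu. \tag{3.1}$$

We now let the ball grow. The maximum of $|Z|$ over $\|u\|_1\le2^j$ is distributed as $2^{j/2}$ times its maximum over the unit ball, and the latter has all moments. Summing over $j$ shows that
$$\Xi=\sup_u|Z(u)|(1+\|u\|_1)^{-3/4}$$
has all moments. For $t$ in a compact subset of $(0,\infty)$, Young's inequality gives
$$\sqrt t\,|Z(u)|\le t\|u\|_1/4+Y,\qquad Y=C(1+\Xi^4).$$
Hence, uniformly over indicators $\nu$ of centred balls with radius in $[1,\infty]$,
$$\Big|\ln\int\nu e^{H_t}\Big|\le Y+C,\qquad\langle e^{t\|u\|_1/8}\rangle_\nu\le Ce^{2Y}.$$
By Jensen's inequality $\langle\|u\|_1\rangle_\nu\le C(1+Y)$. Also $0\le\Gamma(u,u')\le\|u\|_1$. We may therefore integrate (3.1) and apply dominated convergence, which gives
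$$\psi(t)-\psi(1)=-\frac12\int_1^tR(t')\,dt'.$$

The fields $H_t(u)$ and $H_1(tu)$ have the same law, and $\Gamma$ is homogeneous of degree one. A change of variables gives
$$\psi(t)=\psi(1)-k\ln t,\qquad R(t)=R(1)/t. \tag{3.2}$$
The last two displays force $R(1)=2k$. □

### Proof of (2.7)

We keep the notation and first show that
$$\mathbf E\langle\|u\|_1\rangle=4k/t. \tag{3.3}$$
Let $q(g)=L(g)/\int_V L$, and write $\mathbf E_g$ for the expectation when the edge is $g$. The law of $q(g+\cdot)$ under $\mathbf E_g$ does not depend on $g$. Moreover $q(g)=L(g)q(0)$, and $L(g)$ is the likelihood ratio of $g$ to $0$. Hence
$$
\begin{aligned}
\mathbf E\langle\|u-u'\|_1\rangle&=\int_V\mathbf E_g\Big[q(0)\int_V\|v\|_1\,q(g+v)\,dv\Big]dg\\
&=\int_V\mathbf E_0\Big[q(-g)\int_V\|v\|_1\,q(v)\,dv\Big]dg=\mathbf E\langle\|u\|_1\rangle.
\end{aligned}
$$
By the formula for $\Gamma$ we get $R(t)=\frac12\mathbf E\langle\|u\|_1\rangle$, and (3.3) follows from (2.6).

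Put $z=k/(tb)$. We may assume $z\le1/256$, since otherwise (2.7) is trivial. Let $\pi$ be the uniform density on the ball of radius $b$, let $v$ be the volume of this ball, and let $R_\pi(t)$ be the Bayes risk. The mutual information between the edge and the data is
$$J(t)=\mathbf E\ln\frac{L(g)}{\int L\pi}=-\int\psi_{\pi(g+\cdot)}(t)\,\pi(g)\,dg.$$
By (3.1), $J'(t)=R_\pi(t)/2$. Since $\pi\le1/v$, we have for every $t'>0$
$$J(t')\ge\ln v-\psi(t'). \tag{3.4}$$

For a bound in the other direction put $\lambda=k/(b\sqrt z)$ and consider the probability density $\pi_1(g)=c^{-1}\exp\{-\lambda(\|g\|_1-b)_+\}$. Its normalising constant satisfies
$$c=v\int_0^\infty\lambda e^{-\lambda r}(1+r/b)^k\,dr\le\frac v{1-\sqrt z}\le ve^{2\sqrt z}.$$
Replacing $\int L\pi$ by $\int L\pi_1$ in the definition of $J$ adds a Kullback–Leibler divergence, so it can only increase the value. For $g$ in the ball, $\pi_1(g+u)\ge c^{-1}e^{-\lambda\|u\|_1}$. Jensen's inequality and (3.3) now give
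$$J(t)\le\ln c-\psi(t)+\lambda\,\mathbf E\langle\|u\|_1\rangle\le\ln v-\psi(t)+6k\sqrt z. \tag{3.5}$$

The Bayes risk is nonincreasing in $t$. So for $\eta>0$, by (3.2), (3.4) and (3.5),
$$\tfrac12\eta tR_\pi(t)\ge J((1+\eta)t)-J(t)\ge k\ln(1+\eta)-6k\sqrt z.$$
Thus $R_\pi(t)\ge2k\varepsilon^2(1-\eta/2-6\sqrt z/\eta)$. Take $\eta=4z^{1/4}$. □

### Proof of Lemma 2.5

We may assume that the right-hand side is finite. Let $\mathcal W_2$ be the standard white noise in $X_2$, and put
$$\lambda=\frac{\delta}{2\varepsilon_2^2},\qquad D_\omega=\|\varphi_\omega-f\|^2,\qquad\xi_\omega=2\lambda\varepsilon_2\mathcal W_2(\varphi_\omega-f).$$
Given $X_1$, the variable $\xi_\omega$ is centred Gaussian with variance $2\lambda\delta D_\omega$. The measure (2.9) is proportional to $e^{\xi_\omega-\lambda D_\omega}\pi(d\omega)$. Put
$$U=\int e^{\xi_\omega-\lambda D_\omega}\pi(d\omega),\qquad U_1=\int e^{\xi_\omega-\lambda\delta D_\omega}\pi(d\omega).$$
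Then $U\le U_1$ and $\mathbf EU_1=1$. The ratio $U_1/U$ is the mean of $e^{\lambda(1-\delta)D_\omega}$ under (2.9). In particular $\widetilde f$ is well defined, and by Jensen's inequality
$$\lambda(1-\delta)R_\varepsilon(\widetilde f,f)\le\mathbf E\ln U_1-\mathbf E\ln U\le-\mathbf E\ln U.$$

Let $\pi'$ be the law under which the index equals $i$ and $z$ is white noise with drift $(f'-f)/(\varepsilon\delta^{1/2})$. By the Cameron–Martin formula its Kullback–Leibler divergence from $\pi$ is
$$\mathrm{KL}=\ln\frac1{q_i}+\frac{\|f-f'\|^2}{2\delta\varepsilon^2}.$$
A change of measure in $U$ and Jensen's inequality give
$$-\mathbf E\ln U\le\lambda\,\mathbf E\int D_\omega\,\pi'(d\omega)+\mathrm{KL}.$$
When $z$ is drawn from $\pi'$, the process $X_1+\varepsilon\delta^{1/2}z$ is an observation of $f'$ at noise level $\varepsilon'$. Hence
$$\mathbf E\int D_\omega\,\pi'(d\omega)\le(1+\delta)R_{\varepsilon'}(\widehat f_i,f')+(1+\delta^{-1})\|f-f'\|^2.$$
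Combine these bounds, using $1/\lambda=2(1+\delta)\varepsilon^2/\delta^2$ and $\delta^{-1}\le\delta^{-3}$. □

### Proof of Theorem 2.3

(i) For compact, convex, symmetric sets, Mityagin and Henkin (1963) proved that $d_{k-1}\le k^2b_k$, in our indexing. Fix $0<\eta<1$ and let $k_\pm$ be the integer part of $(1\pm\eta)c(\ln\varepsilon^{-2})^\nu$. Then
$$d_{k_+}=(\varepsilon^2)^{(1+\eta)^{1/\nu}+o(1)},\qquad b_{k_-}\ge(\varepsilon^2)^{(1-\eta)^{1/\nu}+o(1)}.$$
So $d_{k_+}/(k_+\varepsilon^2)\to0$ and $k_-\varepsilon^2/b_{k_-}\to0$. Corollary 2.6 gives
$$(2-o(1))k_-\varepsilon^2\le\rho_\varepsilon(\mathcal G)\le(2+o(1))k_+\varepsilon^2.$$
Let $\eta\to0$.

(ii) Let $V_\lambda$ be the space of real trigonometric polynomials with frequencies $\xi\in2\pi\mathbf Z^d$, $|\xi|\le\lambda$. Its dimension $k$ is asymptotic to $v_d\lambda^d$. Truncating the Fourier series gives $d_k\le\sqrt Pe^{-\sigma\lambda^r}$. Since $|c_\xi(g)|\le\|g\|_1$, we also have $b_k\ge\sqrt{P/k}\,e^{-\sigma\lambda^r}$. Take $\sigma\lambda^r=(1\pm\eta)\ln\varepsilon^{-2}$ and conclude as in (i). □

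### Proof of (2.10)

A function $g\in\mathcal G_0$ extends periodically, and $|g|_s^2=\sum|\xi|^{2s}|c_\xi(g)|^2$. Thus $d_k(\mathcal G_0)\le\lambda^{-s}$ for $k=\dim V_\lambda$. Take $A>16$ and define $\lambda$ by $v_d\lambda^{s+d}\varepsilon^2=A$. Corollary 2.6 gives
$$\limsup_{\varepsilon\to0}\frac{\rho_\varepsilon(\mathcal G_0)}{w_\varepsilon}\le2v_d\,(A/v_d)^{\frac d{s+d}}\big(1+13A^{-1/4}\big). \tag{3.6}$$
Since $\rho_\varepsilon(\mathcal G_0)$ is positive and bounded in $\varepsilon$, it follows that $0<\chi<\infty$.

For the limit we use a prior made of independent small pieces, in the manner of Golubev and Nussbaum (1990). Fix $b,P>0$ and $0<\eta<1$. By (2.3) and F3 there are $\varepsilon_0>0$ and a prior on finitely many functions in $\mathcal G_0\cap C_c^\infty$ whose Bayes risk at level $\varepsilon_0$ is at least $(1-\eta)\chi w_{\varepsilon_0}$.

Define $\ell$ by $b^2\sqrt P\,\ell^{s+d}\varepsilon_0^2=\varepsilon^2$. Place $\lfloor1/\ell\rfloor^d$ non-overlapping cubes $x_i+\ell I$ in $I$, and draw $g^{(i)}$ independently from the prior. Put
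$$G(x)=\sqrt P\,\ell^s\sum_i g^{(i)}\big((x-x_i)/\ell\big).$$
Then $G\in H_0^s(I)$, $|G|_s^2\le P$ and $\sup|G|=O(\ell^s)$. Over each cube, the squared distances between the signals $b\,e_G$ are those of the original problem multiplied by $b^2\sqrt P\ell^{s+d}$. By F1 and F2 the Bayes risk for $b\,e_G$ is at least
$$\lfloor1/\ell\rfloor^d\,b^2\sqrt P\ell^{s+d}(1-\eta)\chi w_{\varepsilon_0}=(1-\eta+o(1))\,\chi\,(b^2\sqrt P)^{\frac d{s+d}}w_\varepsilon. \tag{3.7}$$
Taking $b=P=1$ and letting $\eta\to0$ gives $\liminf\rho_\varepsilon(\mathcal G_0)/w_\varepsilon\ge\chi$. The reverse inequality holds by definition. □

### Proof of Lemma 2.8

Cover $\mathcal G$ by closed $\mathbf L_2$-balls of radius $Mw_\varepsilon/2$, as in Theorem 2.7(ii). Since $\varepsilon^2w_\varepsilon^{-d/s}=w_\varepsilon$, their number obeys the bound in (i).

Each nonempty intersection of a ball with $\mathcal G$ is convex and weakly compact in $H^s$. So it contains an element $h$ of smallest seminorm. Assign each $g$ to one intersection that contains it, and let $\bar g$ be the corresponding $h$. This gives (i). By minimality, the semi-inner product of $g-h$ and $h$ is nonnegative. Therefore
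$$|g-h|_s^2\le|g|_s^2\le P.$$

For (ii), note that
$$\|a(e_g-e_h)-a(e_{g'}-e_h)\|^2=\int_I a^2|g-g'|.$$
The class in (ii) is thus isometric to the class of black and white images with edges $a^2(g-h)$. These edges belong to $H_0^s(I)$.

The differences $g-h$ are bounded in $H^s$ and tend to zero uniformly in $\mathbf L_2$. By interpolation they tend to zero uniformly in $H^{s-1}$. Leibniz's rule gives
$$|a^2(g-h)|_s\le B^2|g-h|_s+C_a\|g-h\|_{H^{s-1}}\le b,\qquad b=B^2\sqrt P+o(1).$$
By F1, (2.5) and (2.3), the risk in (ii) is at most
$$\rho_{\varepsilon'}(b\,\mathcal G_0)\le\chi\,b^{\frac d{s+d}}w_{\varepsilon'}\le(1+2\delta)\,\chi\,b^{\frac d{s+d}}w_\varepsilon.\qquad\square$$

### Proof of Lemma 2.9

A function $u\in H^1(\Omega)$ has a version that is absolutely continuous on almost every vertical line, and
$$\|u\|_*^2:=\int_I\sup_y|u(x,y)|^2dx\le\|u\|^2+2\|u\|\,\|\partial_yu\|.$$
By this inequality and Rellich's theorem, $\mathcal U$ is totally bounded in $\|\cdot\|_*$. Smooth functions are dense in $H^1$, and truncation at $\pm B$ does not increase the distance to an element of $\mathcal U$. So for each $\eta>0$ the set $\mathcal U$ has a finite $\eta$-net, in $\|\cdot\|_*$, of Lipschitz functions $\tilde u$ with $|\tilde u|\le B$.

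Let $\Lambda>0$ bound their Lipschitz constants, and put $\tau_0=\eta/\Lambda$. By the Arzelà–Ascoli theorem $\mathcal G$ has a finite $\tau_0$-net of functions $\tilde g\in\mathcal G$ in the uniform norm. For each pair $(\tilde u,\tilde g)$ choose $a\in C_c^\infty(I)$ with $|a|\le B$ and $\|\tilde u(\cdot,\tilde g(\cdot))-a\|\le\eta$. These functions form $\mathcal A$.

Given $(u,g)$, take a nearest pair $(\tilde u,\tilde g)$ and the corresponding $a$. For $|y-g(x)|\le\tau_0$,
$$|u(x,y)-a(x)|\le\sup_{y'}|u(x,y')-\tilde u(x,y')|+2\eta+|\tilde u(x,\tilde g(x))-a(x)|.$$
The supremum of the left-hand side over these $y$ has $\mathbf L_2(I)$-norm at most $4\eta$, and it is bounded by $2B$. The integral of its fourth power is therefore at most $64B^2\eta^2$. Take $\eta=\mu/(8B)$. □

### Proof of (2.15)

Put $n=d+1$ and fix a small $\eta>0$. By Theorem 2.7(i) and F3 there are $\varepsilon_1>0$ and a prior on finitely many functions $u\in C_c^\infty(\Omega)$, with $|u|_m^2\le Q$, whose Bayes risk at level $\varepsilon_1$ is at least $(1-\eta)\gamma_n(m,Q)p_{\varepsilon_1}$.

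Define $h$ by $h^{2m+n}\varepsilon_1^2=\varepsilon^2$. Remove from $\Omega$ the bands $|y-j/(S+1)|<\eta$, $j=1,\dots,S$. The rest contains $(1-2S\eta+o(1))h^{-n}$ non-overlapping cubes $t_i+h\Omega$. Draw $u^{(i)}$ independently from the prior and put
$$U(t)=h^m\sum_iu^{(i)}\big((t-t_i)/h\big).$$
Then $|U|_m^2\le Q$ and $\sup|U|=O(h^m)$. By F1 and F2 the Bayes risk for $U$ is at least
$$(1-2S\eta+o(1))(1-\eta)\,\gamma_n(m,Q)\,p_\varepsilon. \tag{3.8}$$

Let $G_1,\dots,G_S$ be copies of the function $G$ in (3.7), with $b=B-2\eta$, independent of each other and of $U$. Put
$$g_j=\frac j{S+1}+G_j,\qquad f_j=\begin{cases}\eta+U,&j\text{ even},\\ B-\eta+U,&j\text{ odd}.\end{cases}$$
Since $K\ge Q$ and $\kappa<1/(S+1)$, conditions A1–A3 hold surely for small $\varepsilon$. Each edge also stays in its band.

The image is a known function plus $U$ plus the $S$ terms $\pm b\,(e_{g_j}-e_{j/(S+1)})$. These summands are independent and are supported in fixed disjoint sets. By F1 and F2 the Bayes risk is at least (3.8) plus $S$ times (3.7). Let $\eta\to0$. □

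### Proof of Theorem 2.2

We first show that every class $\mathcal G$ as in Lemma 2.8, with $P=1$, satisfies
$$\limsup_{\varepsilon\to0}\rho_\varepsilon(\mathcal G)/w_\varepsilon\le\chi. \tag{3.9}$$
Take $a\in C_c^\infty(I)$ with $0\le a\le1$ and $\int(1-a)^4\le\mu^2$. The squared distance from $e_g$ to $e_{\bar g}+a(e_g-e_{\bar g})$ is at most $\mu Mw_\varepsilon$. Apply Lemmas 2.5 and 2.8 with $B=1$ and with $\bar g$ as the label. The upper limit in (3.9) is then at most
$$\frac{1+\delta}{1-\delta}\big\{(1+2\delta)\chi+2\delta^{-3}\mu M+C\delta^{-2}M^{-d/s}\big\}.$$
Let $\mu\to0$, $M\to\infty$ and $\delta\to0$, in this order.

**(i)** Suppose that for some $\varepsilon_0$ and $\widehat f$ the supremum in the theorem equals $c<\infty$. Divide $I$ into $N^d$ cubes $x_i+N^{-1}I$, and put $\varepsilon^2=N^{-(s+d)}\varepsilon_0^2$. For $g\in\mathcal G_0$ the rescaled edges $g^{(i)}(x)=N^sg(x_i+x/N)$ satisfy $\sum_i|g^{(i)}|_s^2\le N^d$. After rescaling, the data above the $i$th cube are an observation of $e_{g^{(i)}}$ at level $\varepsilon_0$. Applying $\widehat f$ above each cube gives risk at most
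$$N^{-(s+d)}\sum_ic\,w_{\varepsilon_0}\big(1-\beta+\beta|g^{(i)}|_s^2\big)\le c\,N^{-s}w_{\varepsilon_0}=c\,w_\varepsilon.$$
Letting $N\to\infty$, we obtain $\chi\le c$ from (2.10).

For the converse we need an estimator that works on all of $H^s(I)$. Let $\Pi$ be the space of polynomials of degree less than $s$. Let $\mathcal G_1$ consist of the functions with $|g|_s\le1$ that are orthogonal to $\Pi$ in $\mathbf L_2$. By Poincaré's inequality $\mathcal G_1$ is bounded in $H^s$, so (3.9) applies to it. Every $g\in H^s(I)$ belongs to $h_g+|g|_s\mathcal G_1$, where $h_g$ is its projection on $\Pi$.

Take $\delta=1/\ln(1/\varepsilon)$ and split the data as in (2.8). For small $\varepsilon$ the noise level of $X_2$ is at most one. Apply Lemma 2.5 to $X_2$, with the single estimator $\widehat f_\Pi$ and with $1/2$ in place of $\delta$. This gives an estimator of $e_g$ with risk at most $C(1+|g|_s)$. Choose $\widehat h\in\Pi$ such that $e_{\widehat h}$ is closest to this estimator, up to an error of one. Then
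$$\mathbf E\|\widehat h-h_g\|_1\le C(1+|g|_s).$$

Fix $\eta>0$, and let $\mathcal L$ be $\varepsilon^2$ times a fixed lattice of full rank in $\Pi$. Consider the edge classes $h+i\eta\,\mathcal G_1$ with $h\in\mathcal L$ and $i\ge1$. By (2.5) and (3.9), their minimax risks at a noise level $(1+o(1))\varepsilon$ are at most $(\chi+o(1))(i\eta)^{2\beta}w_\varepsilon$, uniformly in $h$ and $i$.

Conditionally on $X_2$, apply Lemma 2.5 to $X_1$, with nearly minimax estimators for these classes and weights proportional to $2^{-i}\exp(-\|h-\widehat h\|_1)$. The normalising sum is at most $C\varepsilon^{-2\dim\Pi}$. In the lemma take $i=\lfloor|g|_s/\eta\rfloor+1$, the lattice point $h$ nearest to $h_g$, and $f'=e_{g+h-h_g}$. Then $\|e_g-f'\|^2\le C\varepsilon^2$. Averaging over $X_2$, we obtain uniformly in $g\in H^s(I)$
$$R_\varepsilon(\widetilde f,e_g)\le(\chi+o(1))(|g|_s+\eta)^{2\beta}w_\varepsilon+o(w_\varepsilon)(1+|g|_s).$$
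Since $\beta<1/2$, we have $(x+\eta)^{2\beta}\le1-\beta+\beta x^2+\eta^{2\beta}$ for $x\ge0$. The supremum in (i) is therefore at most $\chi(1+2\eta^{2\beta})+o(1)$. Let $\varepsilon\to0$ and then $\eta\to0$.

**(ii)** The upper bound follows from (2.10) and (3.6) with $A=s^4$.

For the lower bound let $s\ge5$. Let $V_\lambda^0$ be the space of functions in $V_\lambda$ with mean zero, and let $N$ be its dimension. We claim that it has a subspace $V$ of dimension $k=N-\lceil N/s\rceil$ on which
$$\|g\|\le C_1s\,\|g\|_1, \tag{3.10}$$
where $C_1$ is an absolute constant.

We use the $M^*$ bound (Vershynin (2018), Sect. 9.4). It states that for a bounded set $D$ in a Euclidean space there is a subspace of codimension $j$ that meets $D$ in a set of diameter at most $C_0j^{-1/2}\,\mathbf E\sup_{g\in D}(G,g)$. Here $G$ is a standard Gaussian vector and $C_0$ is an absolute constant.

Take $D=\{g\in V_\lambda^0:\|g\|_1\le1,\ \|g\|\le r\}$. If $G$ is standard Gaussian in $V_\lambda^0$, then $G(x)$ has variance $N$ at every $x$. For $g\in D$ and $a>0$,
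$$(G,g)\le a+r\,\|G\,\mathbf I\{|G|>a\}\|\le a+\frac ra\Big(\int_I G^4\Big)^{1/2}.$$
With $a=\sqrt{Nr}$, the right-hand side has expectation at most $3\sqrt{Nr}$. So some subspace of codimension $\lceil N/s\rceil$ meets $D$ in a set of diameter at most $3C_0\sqrt{rs}$. For $r=10C_0^2s$ this is less than $r$. The subspace then contains no $g$ with $\|g\|=r$ and $\|g\|_1\le1$, which proves (3.10).

Let $\mathcal G$ be the class of periodic functions with mean zero and $|g|_s\le1$. On $V$ we have $|g|_s\le\lambda^s\|g\|$, so (3.10) gives $b_k(\mathcal G)\ge\lambda^{-s}/(C_1s)$. Define $\lambda$ by $v_d\lambda^{s+d}\varepsilon^2=1/(C_1s^5)$. Then $k\varepsilon^2/b_k(\mathcal G)\le(1+o(1))s^{-4}$. By (3.9) and Corollary 2.6,
$$\chi\ge2v_d\Big(1-\frac1s\Big)\Big(1-\frac4s\Big)(C_1v_ds^5)^{-\frac d{s+d}}=2v_d\big(1+O(s^{-1}\ln s)\big).\qquad\square$$
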